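\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kde}{\mathrm{kde}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}_\eps}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Speed Limit of Gradient Flow Drifting:\\
Sharp Bounds on Mode Collapse and Mode Blurring\\ for $f$-Divergence Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

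\begin{document}
\maketitle

\begin{abstract}
Cao, Wei and Liu propose mixing the reverse KL and $\chi^2$ Wasserstein gradient flows so that a generative model neither drops nor blurs modes. We determine how well any $f$-divergence can do this, for the density-level flow that their theorems concern. We ask how long the flow needs, from the worst initialization, to give every event of target probability at least $\eps$ the right mass up to a small \emph{relative} error. For every target in every dimension, no divergence beats the Langevin mixing time from a $(1/\eps)$-warm start by more than a constant factor. The mixed flow attains this bound on every target, and an integral test tells which other divergences do. When the Langevin diffusion has a cutoff, as it does for Gaussian data and on high-dimensional spheres, we find the exact worst-case collapse and blurring as functions of time. The equal mixture of reverse KL and $\chi^2$ is then optimal among all normalized $f$-divergences, including the leading constant, and every other mixing weight is strictly slower.
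\end{abstract}

\section{Introduction}

A generative model can give a region too little mass (\emph{mode collapse}) or too much (\emph{mode blurring}). Drifting Models~\cite{deng} train a one-step generator by moving its samples along a kernel-based field. Cao, Wei and Liu~\cite{cao} relate that field to the Wasserstein gradient flow
\begin{equation}\label{eq:wgf}
\partial_t\rho_t=\nabla\cdot\bigl(\rho_t\nabla f'(\rho_t/\pi)\bigr)
\end{equation}
of an $f$-divergence, where $\pi=p_\kde$ is a kernel density estimate (KDE) of the data. They treat $f$ as a design choice, and recommend $\alpha\,\KL(\pi\|\rho)+\beta\,\chi^2(\rho\|\pi)$ with $\alpha+\beta=1$ as a remedy for both failures.

Their Theorem~4.12 shows that this energy decreases, and the claim about collapse and blurring is supported by two-dimensional experiments. This leaves open how fast the mixture removes the two failures, how $\alpha$ should be chosen, and whether another $f$ would do much better. We answer these questions for~\eqref{eq:wgf}.

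\paragraph{The main idea.}
The ratio $u=\rho/\pi$ solves $\partial_tu=LP(u)$, where $L$ is the Langevin generator of $\pi$ and $P'(u)=uf''(u)$. Fix a level $a>1$, take the largest future excess over that level at each point, and integrate it in time. If every chord of $P$ going right from $a$ has slope at least $\kappa$, the result is dominated by the \emph{linear} flow:
\begin{equation}\label{eq:key}
U_t:=\int_t^\infty\sup_{s'\ge s}\bigl(P(u_{s'})-P(a)\bigr)^+\,ds
\qquad\text{satisfies}\qquad U_{t+s}\le e^{\kappa sL}U_t .
\end{equation}
The same holds for deficits below a level $a<1$, and a simpler inequality goes in the opposite direction. These comparisons give four results.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{A lower bound on every target.} Removing collapse and blurring on all events of probability at least $\eps$ takes time $\Omega(\tau_\eps)$ for every $f$. Here $\tau_\eps$ is the total variation mixing time of the Langevin diffusion from a $(1/\eps)$-warm start (Theorem~\ref{thm:lower}).
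\item \textbf{The divergences that attain it.} Suppose $uf''(u)$ is eventually monotone. Then time $O(\tau_\eps)$ suffices for all targets and initializations if and only if $\int^\infty du/(u^2f''(u))<\infty$ (Theorems~\ref{thm:upper} and~\ref{thm:necessary}). The mixed flow passes this test, while forward and reverse KL fail it.
\item \textbf{An exact profile.} If the Langevin diffusion has a cutoff at time $\sigma$, then for these divergences the extreme ratios at time $\theta\sigma$ converge to the maximizers of $|r-1|-\theta|P(r)|$ on the two sides of $1$ (Theorem~\ref{thm:profile}).
\item \textbf{The best mixing weight.} In that regime $\alpha=\beta=\frac12$ is the unique best weight. It is twice as fast as $\chi^2$ alone, and no $f$ with $f''(1)=1$ is faster (Corollary~\ref{cor:mixed}).
\end{enumerate}

Like the convergence statements of~\cite{cao} (see their Remark~F.1), ours concern the density-level flow~\eqref{eq:wgf}. Gretton et al.~\cite{gretton} point out that particles driven by the KDE field follow a different evolution. We make no claim about that evolution.

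\section{Related Work}

\paragraph{Drifting and the choice of divergence.}
Wang and Yu~\cite{wang} compare $f$-divergence fields through the first-order effect of one step on under-covered regions. We compare whole trajectories. St\'ephanovitch and Aamari~\cite{steph} study a separate obstruction, the damping of high frequencies by a fixed bandwidth. McBride et al.~\cite{mcbride} use first-passage times to explain why gradient flows are slow on multimodal targets. Measuring collapse by the masses that two distributions give to one set follows Lin et al.~\cite{pacgan}.

\paragraph{The $\chi^2$ flow and porous media.}
The closest convergence results are those of Chewi et al.~\cite{chewi}. They show that the $\chi^2$ flow converges exponentially and uniformly in the initialization, in KL under a Poincar\'e inequality and in $\chi^2$ under a log-Sobolev inequality. By Cauchy--Schwarz, the latter controls events of probability $\eps$ after time $O(\log(1/\eps))$. For Gaussian targets the true order is $\log\log(1/\eps)$ (Section~\ref{sec:examples}). For weighted porous medium equations, Grillo, Muratori and Porzio~\cite{gmp} derive $L^q$ smoothing from Poincar\'e inequalities and show that uniform convergence can fail. Uniform bounds follow from Sobolev inequalities~\cite{gm} or from Green function estimates~\cite{bv,be}. Our use of a time-integrated equation together with monotonicity in time is related to the method of~\cite{bv,be}. What we add is a bound that is tight for each individual target and each $\eps$, for general $f$.

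\paragraph{Mixing times and cutoff.}
Passing from time-averaged mixing to ordinary mixing is a classical theme for reversible chains~\cite{aldous,ps}. We borrow the use of a maximal function for this purpose from Basu, Hermon and Peres~\cite{bhp}. Chafa\"i, Fathi and Simonov~\cite{cfs} prove cutoff for the Euclidean fast diffusion and porous medium equations. A first-order limit of a weighted porous medium equation appears in~\cite{iagar}. We know of no earlier theorem that turns an arbitrary linear cutoff into a profile for the nonlinear flow.

\section{Preliminaries}

\subsection{Notation}

The space is $\R^d$ or a compact connected Riemannian manifold without boundary. The target $\pi$ is any smooth positive probability density, such as a normalized Gaussian or von Mises--Fisher KDE. The norms $\norm{\cdot}_q$, the inner product $\inner{\cdot}{\cdot}$ and the mean $\pi(g)$ refer to $\pi$. The operator $L=\Delta+\nabla\log\pi\cdot\nabla$ is self-adjoint on $L^2(\pi)$ and generates the Markov semigroup $S_t=e^{tL}$. The Poincar\'e constant $C_P\in(0,\infty]$ is the best constant in $\Var_\pi g\le C_P\norm{\nabla g}_2^2$.

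\subsection{Gradient Flows of $f$-Divergences}

Throughout, $f$ is smooth on $(0,\infty)$, with $f(1)=0$ and $f''>0$.

\begin{definition}[Weight and pressure]
Set $w(u)=uf''(u)$ and $P(u)=\int_1^uw$. In terms of $u_t=\rho_t/\pi$, the flow~\eqref{eq:wgf} is
\begin{equation}\label{eq:flow}
\partial_tu_t=LP(u_t).
\end{equation}
\end{definition}

The function $w$ is the density-ratio weight of~\cite{cao}. With their conventions it equals $1$ for forward KL, $1/u$ for reverse KL, $u$ for $\chi^2$, and $\alpha/u+\beta u$ for the mixture. All of these have $w(1)=f''(1)=1$. Some normalization is needed to compare speeds, since multiplying $f$ by a constant rescales time.

Call $u_0$ \emph{regular} if $\pi(u_0)=1$ and $u_0$ is bounded and bounded away from zero. For such data, \eqref{eq:flow} has a unique finite-energy solution, and the solution map is an $L^1(\pi)$ contraction (Appendix~\ref{app:setup}). It extends by continuity to all initial densities. This extension is what we mean by the flow.

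\subsection{Collapse, Blurring and Mixing}

Fix a resolution $\eps\in[0,\frac12]$.

\begin{definition}[Extreme ratios]
Let $R_f^-(t)$ and $R_f^+(t)$ be the infimum and supremum of $\rho_t(A)/\pi(A)$ over all initial densities and all non-null sets with $\pi(A)\ge\eps$. Define
\[
T_{f,\eps}=\inf\bigl\{T>0:\ |R_f^\pm(t)-1|\le e^{-t/T}\text{ for both signs and all }t\ge T\bigr\}.
\]
\end{definition}

Thus $R_f^-$ measures collapse and $R_f^+$ measures blurring. For $\eps=0$ they are pointwise bounds on $\rho_t/\pi$.

\begin{definition}[Langevin mixing from a warm start]
Let $\cW$ consist of the bounded functions $m$ with $0\le m\le1/\eps$ and $\pi(m)=1$. Define
\[
\ell(t)=\sup_{m\in\cW}\norm{S_tm-1}_1\in[0,2],\qquad
\tau_\eps=\inf\bigl\{T>0:\ \ell(t)\le e^{-t/T}\text{ for all }t\ge T\bigr\}.
\]
\end{definition}

Both times may be infinite. Up to universal constants, $\tau_0$ is the usual total variation mixing time. For $\eps>0$ we have $C_P\le\tau_\eps\le C_P(1+\frac12\log\frac1\eps)$ (Lemma~\ref{lem:norm}).

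\begin{definition}[Cutoff]\label{def:cutoff}
A sequence $(\pi_n,\eps_n)$, possibly on different spaces, has a \emph{cutoff at $\sigma_n$} if $C_P(\pi_n)=o(\sigma_n)$ and, for each $\gamma\in(0,1)$,
\[
\ell_n((1-\gamma)\sigma_n)\to2,\qquad \ell_n((1+\gamma)\sigma_n)\to0 .
\]
\end{definition}

\section{Method: Comparison with the Langevin Diffusion}

The results come in three stages.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Foundation} (\ref{sec:foundation}): the comparison inequality~\eqref{eq:key}.
\item \textbf{Order of magnitude} (\ref{sec:lower}--\ref{sec:upper}): matching bounds for every target.
\item \textbf{Exact constants} (\ref{sec:profile}--\ref{sec:mixed}): the limit profile and the best mixture.
\end{itemize}

\subsection{Foundation: Envelopes of a Solution}\label{sec:foundation}

Fix a solution with regular data and a level $a>0$, $a\ne1$. Read $\pm$ as $+$ if $a>1$ and as $-$ if $a<1$. The \emph{envelope} at level $a$, its pressure and its time integral are
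\begin{equation}\label{eq:envelope}
z_t=\sup_{s\ge t}\bigl(\pm(u_s-a)\bigr)^+,\qquad
\Phi(z)=\pm\bigl(P(a\pm z)-P(a)\bigr),\qquad
U_t=\int_t^\infty\Phi(z_s)\,ds .
\end{equation}
The envelope decreases in time, so $s\,\Phi(z_{t+s})\le U_t$. A bound on the time integral therefore controls the solution at each later instant.

\begin{theorem}[Envelope comparison; proof in Appendix~\ref{app:envelope}]\label{thm:envelope}
Let $t,s>0$.
\begin{enumerate}[nosep,label=(\roman*)]
\item For $t<t'<\infty$, the function $V=\int_t^{t'}\Phi(z_\xi)\,d\xi$ satisfies $V\le S_sV+\int_0^sS_\xi z_t\,d\xi$.
\item Suppose $U_t\in L^2(\pi)$ and, for some $\kappa>0$, $\Phi(z)\ge\kappa z$ for all $z\ge0$ in the domain of $\Phi$. Then $U_{t+s}\le S_{\kappa s}U_t$.
\end{enumerate}
\end{theorem}

\subsection{A Lower Bound for Every Divergence}\label{sec:lower}

\begin{theorem}[Speed limit; proof in Appendix~\ref{app:lower}]\label{thm:lower}
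For every $f$, every target $\pi$ and every $\eps\in[0,\frac12]$,
\[
T_{f,\eps}\ \ge\ \frac{\tau_\eps}{600\,\max_{[1/2,\,3/2]}w}
\qquad\text{and}\qquad
T_{f,\eps}\ \ge\ \frac{C_P}{2w(1)} .
\]
\end{theorem}

The bound involves $w$ only near $1$. No penalty on very large or very small density ratios can overcome it.

\subsection{The Divergences That Attain the Bound}\label{sec:upper}

\begin{definition}[Osgood divergence]
We call $f$ \emph{Osgood} if, for some $K\ge2$, the weight $w$ is nondecreasing on $[K,\infty)$ and $\int_K^\infty\frac{du}{u\,w(u)}<\infty$.
\end{definition}

\begin{theorem}[Matching upper bound; proof in Appendix~\ref{app:upper}]\label{thm:upper}
If $f$ is Osgood, there is a constant $C_f$, depending only on $f$, such that $T_{f,\eps}\le C_f\,\tau_\eps$ for every space, every target and every $\eps\in[0,\frac12]$.
\end{theorem}

Every mixture with $\beta>0$ is Osgood, so it has $T_{f,\eps}\asymp\tau_\eps$ with constants independent of the target and the dimension. The left side asks for relative accuracy from an arbitrary start. The right side asks only for total variation accuracy from a warm start.

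\begin{theorem}[The integral test is necessary; proof in Appendix~\ref{app:necessary}]\label{thm:necessary}
Suppose $w$ is monotone near infinity and $f$ is not Osgood. Let $\pi$ be the Gaussian KDE, of any bandwidth, of $p(y)=\frac12e^{-|y|}$ on $\R$. For every $t>0$ and every bounded interval $A$,
\[
\inf_{q_0}\rho_t(A)=0,
\]
where $q_0$ ranges over probability measures and $\rho_0=(q_0)_\kde$. Hence $T_{f,\eps}=\infty$ for every $\eps\in(0,\frac12]$, although $\tau_\eps<\infty$.
\end{theorem}

\subsection{The Exact Profile under Cutoff}\label{sec:profile}

With $P(0):=P(0+)\in[-\infty,0)$, define
\[
G_\theta(r)=|r-1|-\theta\,|P(r)|,\qquad
\theta_f=\sup_{r>0,\ r\ne1}\frac{r-1}{P(r)}\ \ge\ \frac1{w(1)} .
\]

\begin{theorem}[Limit profile; proof in Appendix~\ref{app:profile}]\label{thm:profile}
Let $(\pi_n,\eps_n)$ have a cutoff at $\sigma_n$, and let $\theta>0$.
\begin{enumerate}[nosep,label=(\alph*)]
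\item For every $f$, if $\theta<\theta_f$ then $\liminf_n\bigl(R_f^+(\theta\sigma_n)-R_f^-(\theta\sigma_n)\bigr)>0$.
\item If $f$ is Osgood, then
\[
R_f^-(\theta\sigma_n)\to r_-(\theta):=\operatorname*{arg\,max}_{0\le r\le1}G_\theta(r),\qquad
R_f^+(\theta\sigma_n)\to r_+(\theta):=\operatorname*{arg\,max}_{r\ge1}G_\theta(r),
\]
each whenever the maximizer is unique. In particular, both limits equal $1$ if $\theta>\theta_f$.
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the profile]
On either interval, $\max G_\theta$ is convex in $\theta$, and each maximizer $r$ gives a subgradient $-|P(r)|$. So uniqueness fails for at most countably many $\theta$. The formula for $r_\pm$ is Osher's formula~\cite{osher} for the Riemann problem of $\partial_tu+\partial_xP(u)=0$ at $(x,t)=(1,\theta)$, with left state $1$ and right state $\infty$ or $0$. The geometry of the target enters only through $\sigma_n$.
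\end{remark}

\subsection{Mixed Gradient Flows}\label{sec:mixed}

\begin{corollary}[The equal mixture is optimal]\label{cor:mixed}
Let $w(u)=\alpha/u+\beta u$ with $\alpha,\beta>0$ and $\alpha+\beta=1$. Under cutoff, for $0<\theta<1$,
\begin{equation}\label{eq:roots}
R_f^\pm(\theta\sigma_n)\ \longrightarrow\ \frac{1\pm\sqrt{1-4\alpha\beta\theta^2}}{2\beta\theta}.
\end{equation}
Moreover $\theta_f=1$ if $\alpha=\frac12$, and $\theta_f>1$ otherwise. Every divergence with $f''(1)=1$ has $\theta_f\ge1$.
\end{corollary}

\begin{proof}
The derivative $1-\theta w(r)$ of $r-\theta P(r)$ is positive exactly between the two numbers in~\eqref{eq:roots}, and $1$ lies between them. They are therefore the unique maximizers of $G_\theta$. If $\alpha=\frac12$ then $w\ge1$, so $|P(r)|\ge|r-1|$. Otherwise $w'(1)=\beta-\alpha\ne0$, so $w<1$ just to one side of $1$. The last claim follows by letting $r\to1$ in the definition of $\theta_f$.
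\end{proof}

\begin{table}[ht]
\centering
\caption{Limiting worst-case ratios for $\theta<1$, and the time $\theta_f$ at which both failures disappear. Time is measured in units of the cutoff time.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llllc@{}}
\toprule
Divergence & $w(u)$ & Collapse $r_-(\theta)$ & Blurring $r_+(\theta)$ & $\theta_f$\\
\midrule
$\chi^2$ & $u$ & $0$ & $1/\theta$ & $2$\\
$\frac12$ forward KL $+\frac12\chi^2$ & $(1+u)/2$ & $0$ & $2/\theta-1$ & $4/3$\\
$\frac12$ reverse KL $+\frac12\chi^2$ & $(u^{-1}+u)/2$ & $(1-\sqrt{1-\theta^2})/\theta$ & $(1+\sqrt{1-\theta^2})/\theta$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The role of each term]
As $\theta\to0$, \eqref{eq:roots} gives $r_-\sim\alpha\theta$ and $r_+\sim1/(\beta\theta)$. By these measures, the reverse KL term limits collapse and the $\chi^2$ term limits blurring. This supports the proposal of~\cite{cao}, with the two roles opposite to the ones suggested there.
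\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Gaussian Data}

Take $p=N(0,(1-h^2)I_d)$ and a Gaussian kernel of fixed bandwidth $h<1$. Then $\pi=N(0,I_d)$ and $C_P=1$. As $\eps\to0$, with $d$ arbitrary, there is a cutoff at
\[
\sigma=\tfrac12\log\log(1/\eps).
\]
For the upper bound, entropy decay and Pinsker's inequality~\cite{bgl} give $\ell(t)^2\le2e^{-2t}\log(1/\eps)$. For the lower bound, start the diffusion from $\pi$ conditioned on the half-space $\{x_1>b\}$ of probability $\eps$, where $b\sim\sqrt{2\log(1/\eps)}$. At any time $s\le(1-\gamma)\sigma$, its first coordinate is at least $b_\gamma:=be^{-(1-\gamma)\sigma}\to\infty$ plus a centered Gaussian of variance at most $1$.

So the equal mixture gets all events of probability at least $\eps$ right at time $(\frac12+o(1))\log\log(1/\eps)$, and no normalized divergence does so sooner. The bad initializations can be taken to be KDEs (Remark~\ref{rem:kde}). Since $\tau_0\ge\tau_\eps\to\infty$, we also have $T_{f,0}=\infty$ for every $f$.

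\subsection{The Hypersphere}

The uniform law on $\mathbb S^{d-1}$ is its own von Mises--Fisher KDE. It has $C_P=1/(d-1)$ and, for $\eps=0$ and $d\to\infty$, a cutoff at $\sigma=(\log d)/(2d)$~\cite{sc}. The equal mixture therefore makes $\rho_t/\pi\to1$ uniformly, from every initialization, at time $\theta\sigma$ for any $\theta>1$. Forward KL needs at least twice as long: the first eigenspace alone contributes $d\,e^{-(d-1)t}$ to the diagonal of the heat kernel, and this diverges for $\theta<2$.

\subsection{Separated Modes}

Let $p=\frac12(\delta_{-\mu}+\delta_\mu)$ on $\R$, with Gaussian bandwidth $h$. Then $\pi(|x|<\mu/2)\le\frac12e^{-\mu^2/8h^2}$. Testing the Poincar\'e inequality on $2x/\mu$ clipped to $[-1,1]$ gives $C_P\ge\frac14\mu^2e^{\mu^2/8h^2}$. By Theorem~\ref{thm:lower}, every normalized divergence has $T_{f,\eps}\ge\frac18\mu^2e^{\mu^2/8h^2}$.

\section{Conclusion and Discussion}

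The choice of divergence can remove the dependence on the initialization, and can upgrade total variation accuracy to relative accuracy on rare events. It cannot improve on the warm-start mixing time of the target. The mixture of Cao, Wei and Liu reaches this limit up to a constant on every target. With equal weights, it reaches the limit exactly under cutoff.

\paragraph{Limitations.}
The results are for the continuous-time density-level flow. They do not cover particles, mini-batches or step sizes, and an unbounded weight may be expensive to discretize. The general lower bounds take the worst case over all initial densities. We show that KDE initializations suffice only for the Gaussian and Laplace examples.

\paragraph{Future work.}
Two questions remain: whether KDE initializations are as hard as arbitrary ones for every target, and what replaces the integral test when $w$ is not eventually monotone.

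\newpage
\appendix
\section*{Appendix}

\section{Solutions and Norms}\label{app:setup}

\paragraph{Solutions.}
Let $u_0$ take values in a compact interval $I\subset(0,\infty)$. After $P|_I$ is continued affinely to $\R$, its derivative lies between two positive constants. The standard theory~\cite[Theorem~3.4]{ams} then gives the following.
\begin{itemize}[nosep,leftmargin=*]
\item There is a unique weak solution $u\in C([0,\infty);L^2(\pi))\cap L^2_{\rm loc}([0,\infty);H^1(\pi))$.
\item The solution maps form a semigroup that preserves order and mass and contracts $L^1(\pi)$. Constants are solutions, so $u_t$ stays in $I$.
\item On compact subintervals of $(0,\infty)$, $\partial_tu=LP(u)$ belongs to $L^2(dt\otimes\pi)$. (This holds from time $0$ for $H^1$ data, and $u_t\in H^1$ for almost every $t$.)
\end{itemize}
We use the version for which $t\mapsto u_t(x)$ is locally absolutely continuous on $(0,\infty)$ for almost every $x$. Since $L$ is closed,
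\begin{equation}\label{eq:integrated}
u_t-u_0=L\int_0^tP(u_s)\,ds .
\end{equation}

Regular data are dense in $L^1$ and $\pi$ has no atoms. Hence $R_f^+(t)$ and $R_f^-(t)$ are the supremum and infimum of $\inner m{u_t}$ over $m\in\cW$ and regular $u_0$. \emph{All solutions below have regular data.}

Along each solution, $\sup_{m\in\cW}\inner m{u_t}$ is nonincreasing. For $\eps=0$ this is order preservation. For $\eps>0$ the supremum equals $\inf_{c>0}\{c+\eps^{-1}\norm{(u_t-c)^+}_1\}$, and each term is nonincreasing by contraction and conservation of mass. In the same way, $\inf_{m\in\cW}\inner m{u_t}$ is nondecreasing.

\paragraph{A norm adapted to the resolution.}
Put $\norm g_*=\norm g_\infty$ if $\eps=0$, and otherwise
\[
\norm g_*=\inf\bigl\{\norm{g_1}_\infty+\eps^{-1/2}\norm{g_2}_2:\ g=g_1+g_2\bigr\}.
\]
This norm is monotone in $|g|$, is contracted by $S_t$, and passes to increasing limits of nonnegative functions. It satisfies $\norm g_2\le\norm g_*\le\norm g_\infty$. Also $|\inner mg|\le\norm g_*$ for $m\in\cW$, because $\norm m_2^2\le1/\eps$. Let $\Lambda(t)$ be the operator norm of $g\mapsto S_tg-\pi(g)$ for $\norm\cdot_*$. It is nonincreasing and submultiplicative.

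\begin{lemma}\label{lem:norm}\leavevmode
\begin{enumerate}[nosep,label=(\roman*)]
\item If $\pi(g)=0$, $|g|\le N$ and $|\inner mg|\le\delta$ for all $m\in\cW$, then $\norm g_*\le3\sqrt{N\delta}$.
\item $\ell(t)\le\Lambda(t)\le\max\{5\sqrt{\ell(t)},\,e^{-t/C_P}\}$.
\item $C_P\le\tau_\eps\le C_P(1+\frac12\log\frac1\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim is immediate if $\eps=0$ or $\delta\ge N$. Otherwise let $A=\{g>\delta\}$. Then $\pi(A)<\eps$, since if not, $m=\one_A/\pi(A)$ would violate the hypothesis. So $m=1+(\one_A-\pi(A))/(2\eps)$ lies in $\cW$, which gives $\int_Ag\,d\pi\le2\eps\delta$. The same applies to $-g$. Hence $\norm{g\one_{|g|>\delta}}_2^2\le4N\eps\delta$, and $\norm g_*\le\delta+2\sqrt{N\delta}$.

(ii) By symmetry of $S_t$, $\ell(t)$ is the supremum of $|\inner m{S_tg-\pi(g)}|$ over $m\in\cW$ and $|g|\le1$. This gives the first inequality. By (i) with $N=2$, it also gives $\norm{S_tg_1-\pi(g_1)}_*\le5\sqrt{\ell(t)}\norm{g_1}_\infty$. Combine this with $\norm{S_tg_2-\pi(g_2)}_2\le e^{-t/C_P}\norm{g_2}_2$.

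(iii) Let $T>\tau_\eps$, $\pi(g)=0$ and $|g|\le1$. Then $1+g\in\cW$, so $\inner g{S_tg}\le e^{-t/T}$ for $t\ge T$. The spectral measure of $g$ for $-L$ is thus supported in $[1/T,\infty)$. By density, $C_P\le T$. The upper bound follows from $\ell(t)\le\eps^{-1/2}e^{-t/C_P}$.
\end{proof}

\begin{lemma}[Linear maximal function]\label{lem:maximal}
Let $g$ be bounded with $\pi(g)=0$, let $C_P\le t_0<\infty$, and put $g^*=\sup_{s\ge t_0}|S_sg|$. Then $g^*\le\norm g_\infty$, $\norm{g^*}_2\le e^{-t_0/C_P}\norm g_2$, and $|S_tg|\le S_sg^*$ whenever $0\le s\le t-t_0$.
\end{lemma}

\begin{proof}
We have $g^*\le\int_{t_0}^\infty|LS_sg|\,ds$. For $s\ge C_P$, the spectral theorem gives $\norm{LS_sg}_2\le C_P^{-1}e^{-s/C_P}\norm g_2$. This proves the $L^2$ bound. The other two claims follow from the Markov property and $S_tg=S_sS_{t-s}g$.
\end{proof}

\section{Envelope Comparison (Theorem~\ref{thm:envelope})}\label{app:envelope}

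\begin{proof}
\textbf{Step 1: A Kato inequality for finite maxima.}
The function $y=\pm(u-a)$ solves $\partial_ty=L\Phi(y)$, and $\Phi$ is strictly increasing with $\Phi(0)=0$. Choose shifts $s_1,\dots,s_k\ge0$. Put $y^0=0$, $y^i_t=y_{t+s_i}$ and $v^i=\Phi(y^i)$, so that $\partial_ty^i=Lv^i$ for each $i$.

Let $F(v)=\eta\log\sum_ie^{v^i/\eta}$, which is smooth and convex. Let $\zeta\ge0$ be a bounded function in the domain of $L$. At almost every time, $\zeta\,\partial_iF(v)\in H^1(\pi)$, and integration by parts gives
\[
\sum_i\inner{Lv^i}{\zeta\,\partial_iF(v)}
=\inner{F(v)}{L\zeta}-\int\zeta\sum_{i,j}\partial_{ij}F(v)\,\nabla v^i\cdot\nabla v^j\,d\pi
\le\inner{F(v)}{L\zeta}.
\]
As $\eta\to0$, $F(v)\to\Phi(\max_iy^i)$ uniformly, and $(\partial_iF(v))_i$ tends to the uniform weights on the indices that maximize $y^i$. For each such index, $\partial_ty^i=\partial_t\max_jy^j$ almost everywhere. By dominated convergence,
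\[
\inner{\partial_t\max_iy^i}\zeta\le\inner{\Phi(\max_iy^i)}{L\zeta}.
\]
Integrate over $[t,t']$ and let the shifts exhaust the nonnegative rationals. The maxima increase boundedly to $z$, so $\inner{z_{t'}-z_t}\zeta\le\inner V{L\zeta}$. Since $z_{t'}\ge0$,
\begin{equation}\label{eq:weak}
-\inner V{L\zeta}\le\inner{z_t}\zeta .
\end{equation}

\textbf{Step 2: Choice of test function.}
Let $\zeta_0\ge0$ be bounded. Taking $\zeta=\int_0^sS_\xi\zeta_0\,d\xi$, for which $L\zeta=S_s\zeta_0-\zeta_0$, proves (i).

For (ii), let $t'\to\infty$ in~\eqref{eq:weak}. This gives $-\inner{U_{t+\xi}}{L\zeta}\le\inner{z_{t+\xi}}\zeta$ for all $\xi\ge0$. Put $\zeta^\xi=S_{\kappa(s-\xi)}\zeta_0$. For almost every $\xi\in(0,s)$,
\[
\frac d{d\xi}\inner{U_{t+\xi}}{\zeta^\xi}
=-\inner{\Phi(z_{t+\xi})}{\zeta^\xi}-\kappa\inner{U_{t+\xi}}{L\zeta^\xi}
\le\inner{\kappa z_{t+\xi}-\Phi(z_{t+\xi})}{\zeta^\xi}\le0 .
\]
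Hence $\inner{U_{t+s}}{\zeta_0}\le\inner{S_{\kappa s}U_t}{\zeta_0}$.
\end{proof}

\section{The Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

\begin{proof}
Fix a finite $T>T_{f,\eps}$, and write $W=\max_{[1/2,3/2]}w$ and $w_1=w(1)$.

\textbf{Step 1: The spectral gap.}
Let $g$ be a constant plus a smooth compactly supported function, with $\pi(g)=0$ and $|g|\le\frac12$. Fix $t\ge T$, put $\eta=e^{-t/2T}$, and start from $u_0=1+\eta g$. Then $|u_s-1|\le\eta/2$ for all $s$, so
\[
\frac d{ds}\inner{u_s-1}{S_{w_1(t-s)}g}=\inner{P(u_s)-w_1(u_s-1)}{S_{w_1(t-s)}Lg}
\]
is at most $C\eta^2$ in absolute value, with $C$ independent of $t$. Since $1+g\in\cW$, we also have $\inner{u_t-1}g=\inner{u_t-1}{1+g}\le e^{-t/T}=\eta^2$. Integrating in $s$ and dividing by $\eta$ gives
\[
\inner g{S_{w_1t}g}\le(1+Ct)e^{-t/2T}\qquad(t\ge T).
\]
So the spectral measure of $g$ is supported in $[1/(2w_1T),\infty)$. By density, $C_P\le2w_1T$.

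\textbf{Step 2: Time averages of the linear flow.}
Now let $g$ be any function with $\pi(g)=0$ and $|g|\le\frac12$, and start from $u_0=1+g$. We have $\norm{u_s-1}_*\le3e^{-s/2T}$ for all $s$. This is Lemma~\ref{lem:norm}(i) for $s\ge T$, and follows from $|u_s-1|\le\frac12$ for $s\le T$. Since $|P(u_s)|\le W|u_s-1|$, the function $V=\int_0^{t'}P(u_s)\,ds$ satisfies $\norm V_*\le6WT$ for every $t'$. By~\eqref{eq:integrated},
\[
\int_0^tS_sg\,ds=\int_0^tS_s(u_{t'}-1)\,ds+V-S_tV .
\]
Letting $t'\to\infty$ yields
\begin{equation}\label{eq:cesaro}
\Bigl\|\int_0^tS_sg\,ds\Bigr\|_*\le12WT\qquad\text{for all }t>0 .
\end{equation}

\textbf{Step 3: Removing the time average.}
Put $t_0=6WT\ge3C_P$ and $t=594WT$. Let $|g_1|\le1$ and $g=g_1-\pi(g_1)$. By Lemma~\ref{lem:maximal}, $0\le g^*\le2$, $\pi(g^*)\le e^{-3}$ and $|S_{t_0+t}g|\le\frac1t\int_0^tS_sg^*\,ds$. Applying~\eqref{eq:cesaro} to $(g^*-\pi(g^*))/4$ gives
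\[
\norm{S_{t_0+t}g}_*\le e^{-3}+\tfrac{48}{594}<e^{-2}.
\]
Mean-zero functions also contract in $L^2$ by a factor $e^{-3}$ in this time. Thus $\Lambda(T')\le e^{-2}$ for $T'=600WT$. For $s\ge T'$ we get $\ell(s)\le e^{-2\lfloor s/T'\rfloor}\le e^{-s/T'}$, so $\tau_\eps\le600WT$.
\end{proof}

\section{The Upper Bound (Theorem~\ref{thm:upper})}\label{app:upper}

Here $f$ is Osgood, and the positive constants $c,C$ depend only on $f$. The integral test is equivalent to $\sum_{j\ge0}1/w(2^jK)<\infty$. With $\kappa_0=\frac12\inf_{[1/4,\infty)}w>0$,
\begin{equation}\label{eq:chord}
|P(u)-P(a)|\ge\kappa_0|u-a|\qquad\text{for }u>0,\ a\in[\tfrac12,\tfrac32],
\end{equation}
because at least half of the interval between $u$ and $a$ lies in $[\frac14,\infty)$.

We first show that after time $O(C_P)$ the solution stays close to $1$ forever, outside one small set.

\begin{lemma}[Nonlinear maximal estimate]\label{lem:bulk}
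For $t\ge C\,C_P$ and $0<\delta\le\frac12$, uniformly in $u_0$,
\[
\pi\Bigl(\sup_{s\ge t}|u_s-1|>\delta\Bigr)\le C\delta^{-2}e^{-ct/C_P}.
\]
\end{lemma}

\begin{proof}
Rescale time and the metric so that $C_P=1$.

\textbf{Step 1: An $L^2$ bound.}
For $N\ge K$, the function $y=(u-N)^+$ is supported on a set of probability at most $\frac12$. Hence $\Var_\pi y\ge\frac12\norm y_2^2$, and
\[
\frac12\frac d{dt}\norm y_2^2=-\int w(u)|\nabla y|^2\,d\pi\le-\frac{w(N)}2\norm y_2^2 .
\]
If $\norm u_2\le4N$ at some time, then $3/w(N)$ later we have $\norm y_2\le N$, and so $\norm u_2\le2N$. Apply this with $N=2^jK$, as $j$ decreases from a large value to $0$. Since $\norm{u_t}_2$ is nonincreasing, $\norm{u_t}_2\le2K$ for all $t\ge t_1:=3\sum_j1/w(2^jK)$.

\textbf{Step 2: Decay of an energy.}
Let $H(u)=\int_1^uP$, $\mathcal H(t)=\pi(H(u_t))$ and $\mathcal I(t)=\norm{\nabla P(u_t)}_2^2$. Then $\mathcal H'=-\mathcal I$. By~\eqref{eq:chord} and the monotonicity of $P$,
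\[
\tfrac{\kappa_0}2\norm{u-1}_2^2\le\mathcal H\le\inner{u-1}{P(u)}\le\norm{u-1}_2\,\mathcal I^{1/2}.
\]
The last step uses $\pi(u-1)=0$ and the Poincar\'e inequality. So for $t\ge t_1$, both $\mathcal H'\le-\mathcal H^2/(4K^2)$ and $\mathcal H'\le-\kappa_0\mathcal H/2$ hold. The first gives $\mathcal H(t_1+1)\le4K^2$. The second then gives $\mathcal H(t)\le Ce^{-ct}$ for $t\ge t_1+1$.

\textbf{Step 3: The supremum in time.}
We have $\mathcal I'=-2\inner{LP(u)}{\partial_tP(u)}=-2\int w(u)|\partial_tu|^2d\pi$. So $\mathcal I$ is nonincreasing, and for $t\ge t_1+2$,
\[
2\int_t^\infty\!\!\int w(u_s)|\partial_su_s|^2\,d\pi\,ds\le\mathcal I(t)\le\mathcal H(t-1)\le Ce^{-ct}.
\]
Let $\psi(u)=\min(|u-1|,\frac12)^2$, which satisfies $|\psi'(u)|\le C|u-1|\sqrt{w(u)}$. By Step~2, $\psi(u_s)\to0$ almost everywhere along a sequence of times tending to infinity. Therefore
\[
\sup_{s\ge t}\psi(u_s)\le C\int_t^\infty|u_s-1|\sqrt{w(u_s)}\,|\partial_su_s|\,ds .
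\]
By Cauchy--Schwarz, the right side has mean at most $Ce^{-ct}$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Descent of the envelope]\label{lem:descent}
Let $\Lambda(\sigma)\le\frac14$ and $t_0>0$. Suppose the envelope $z_{t_0}$ at level $a$ vanishes outside a set $B$ with $\pi(B)\le\frac1{16}$. Then for $t\ge t_0$ and $s>0$,
\begin{equation}\label{eq:descent}
s\,\norm{\Phi(z_{t+s})}_*\le\norm{U_t}_*\le2\sigma\norm{z_t}_* .
\end{equation}
Moreover, for each $\gamma>0$ there is $N_\gamma$, depending only on $f$ and $\gamma$, with $\norm{z_{t_0+\gamma\sigma}}_*\le N_\gamma$.
\end{lemma}

\begin{proof}
A function $V$ supported in $B$ has $|\pi(V)|\le\sqrt{\pi(B)}\norm V_2$, so
\begin{equation}\label{eq:support}
\norm{S_\sigma V}_*\le\bigl(\Lambda(\sigma)+\sqrt{\pi(B)}\bigr)\norm V_* .
\end{equation}
For the bounded function $V$ of Theorem~\ref{thm:envelope}(i), this gives $\norm V_*\le\frac12\norm V_*+\sigma\norm{z_t}_*$. Letting $t'\to\infty$ proves~\eqref{eq:descent}.

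If $a<1$ then $z\le1$, and the last claim is trivial. Let $a>1$ and $N=8K2^j$. For $z\ge N/4$ we have $\Phi(z)\ge\int_{a+z/2}^{a+z}w\ge\frac z2w(N/8)$. Hence $z\le N/4+2\Phi(z)/w(N/8)$ for all $z\ge0$. By~\eqref{eq:descent}, the bound $\norm{z_t}_*\le N$ implies $\norm{z_{t+s}}_*\le N/2$ for $s=16\sigma/w(2^jK)$. From any finite initial value, the norm thus falls to $8K2^j$ within time $16\sigma\sum_{i>j}1/w(2^iK)$. This is at most $\gamma\sigma$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume $\tau=\tau_\eps<\infty$. By Lemma~\ref{lem:norm}, $C_P\le\tau$ and $\Lambda(\sigma)\le\frac14$ for $\sigma=7\tau$. Let $t$ be at least a large constant times $\tau$. By Lemma~\ref{lem:bulk}, there is $0<\delta\le\min\{\frac12,Ce^{-ct/\tau}\}$ with $\pi(\sup_{s\ge t}|u_s-1|>\delta)\le\frac1{16}$.

Apply Lemma~\ref{lem:descent} with $t_0=t$ at the two levels $a=1\pm\delta$. Each envelope has norm at most $N_1$ at time $t+\sigma$. By~\eqref{eq:chord} and~\eqref{eq:descent}, its norm then halves in every period of length $4\sigma/\kappa_0$. Since $|u_{2t}-1|$ is at most $\delta$ plus the two envelopes at time $2t$,
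\[
|R_f^\pm(2t)-1|\le\sup_{u_0}\norm{u_{2t}-1}_*\le Ce^{-ct/\tau}.
\]
For $C_f$ large enough, this is at most $e^{-2t/(C_f\tau)}$ whenever $2t\ge C_f\tau$.
\end{proof}

\section{Necessity of the Integral Test (Theorem~\ref{thm:necessary})}\label{app:necessary}

When the test fails, the tails can store almost all of the mass while releasing an arbitrarily small flux.

\begin{proof}
The law $p$ has Poincar\'e constant $4$, and Poincar\'e constants are subadditive under convolution, by tensorization~\cite{bgl}. So $C_P\le4+h^2$ for bandwidth $h$, and $\tau_\eps<\infty$.

\textbf{Step 1: The initialization.}
Fix $\eta\in(0,1)$ and $J>0$. Put $\bar w(z)=\max_{[\eta,\eta+z]}w$ and $Q(z)=\int_0^z\bar w$. Then $Q$ is a convex increasing bijection of $[0,\infty)$, and
\[
P(\eta+z)-P(\eta)\le Q(z)\le z\bar w(z).
\]
Either $\bar w$ is bounded, or $\bar w(z)=w(\eta+z)$ for large $z$. In both cases $\int^\infty dz/Q(z)=\infty$. If $Y\sim p$ then $2p(Y)$ is uniform on $[0,1]$, so
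\[
\E\,Q^{-1}\bigl(J/p(Y)\bigr)=\int_0^\infty\min\{1,2J/Q(z)\}\,dz=\infty .
\]
We can therefore choose $N$ so that $g=\one_{[-N,N]}\,Q^{-1}(J/p)$ has $\E g(Y)=1-\eta$. Let $q_0=(\eta+g)p$.

Let $X$ be $Y$ plus independent $N(0,h^2)$ noise. Then $u_0(x)=\eta+\E[g(Y)\mid X=x]$ is regular, and Jensen's inequality gives
\[
P(u_0(x))-P(\eta)\le Q(u_0(x)-\eta)\le\E[J/p(Y)\mid X=x]=J/\pi(x).
\]

\textbf{Step 2: A barrier.}
The density $\pi$ is log-concave and $|\pi'|\le\pi$. So $L(1/\pi)=(-\log\pi)''/\pi$ is nonnegative and has $\pi$-integral at most $2$. Let $\vartheta$ be smooth, concave, nondecreasing, eventually constant, and equal to the identity on a long interval $[0,N']$. Put $\bar v=P(\eta)+J\vartheta(1/\pi)$. This function is constant outside a compact set and satisfies $L\bar v\le JL(1/\pi)$. For large $N'$ it also satisfies $\bar v\ge P(u_0)$.

Continue $P$ affinely above $\sup u_0\ge1$, which does not change the solution, and set $\bar u=P^{-1}(\bar v)$. Every $\psi$ in the domain of $L$ satisfies $\int_{\psi>0}L\psi\,d\pi\le0$, as one sees by testing against $\min(\psi^+/\delta,1)$ and letting $\delta\to0$. With $\psi=P(u_t)-\bar v$,
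\[
\frac d{dt}\norm{(u_t-\bar u)^+}_1=\int_{\psi>0}LP(u_t)\,d\pi\le\int_{\psi>0}L\bar v\,d\pi\le2J .
\]
Hence $\rho_t(A)\le\sup_A\bar u+2Jt$. As $J\to0$, $\bar v\to P(\eta)$ uniformly on $A$, so the right side tends to $\eta$. Finally let $\eta\to0$. Choosing $A$ with $\pi(A)\ge\frac12$ shows that $R_f^-(t)=0$ for all $t$.
\end{proof}

\section{The Limit Profile (Theorem~\ref{thm:profile})}\label{app:profile}

Assume cutoff. We drop the index $n$, and limits in the two propositions are as $n\to\infty$.

\begin{proposition}[Ratios that persist]\label{prop:persist}
Let $f$ be arbitrary, $\theta'>\theta$, and $r>0$ with $r\ne1$. Suppose $\theta'|P(u)-P(r)|\le|u-r|$ for all $u$ between $1$ and $r$. Then $\limsup R_f^-(\theta\sigma)\le r\le\liminf R_f^+(\theta\sigma)$.
\end{proposition}

\begin{proof}
Choose $W>1/\theta'$ and $\gamma>0$ with $W\theta<1-2\gamma$.

\textbf{Step 1: A region that the diffusion reaches late.}
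Since $\ell((1-\gamma)\sigma)\to2$, there are $m\in\cW$ and sets $E$ such that $g=\one_E-\pi(E)$ satisfies $\inner m{S_{(1-\gamma)\sigma}g}\to1$. This forces $\pi(E)\to0$. Apply Lemma~\ref{lem:maximal} with $t_0=C_P$, which is eventually below $\gamma\sigma$. The function $\varphi=1-g^*$ satisfies
\begin{equation}\label{eq:late}
0\le\varphi\le1,\qquad\pi(\varphi)\to1,\qquad\sup_{0\le s\le(1-2\gamma)\sigma}\inner m{S_s\varphi}\to0 .
\end{equation}

\textbf{Step 2: Comparison.}
Start from $u_0=r+(1-r)\varphi/\pi(\varphi)$. For large $n$ this is regular, and the solution takes values between $r$ and $1+o(1)$. So $u_s-r$ has a fixed sign, and $|P(u_s)-P(r)|\le W|u_s-r|$. Let $Z_t=\int_0^t|P(u_s)-P(r)|\,ds$. By~\eqref{eq:integrated}, $LZ_t=|u_t-r|-|u_0-r|$, and hence
\[
\partial_tZ_t\le W\bigl(LZ_t+|u_0-r|\bigr).
\]
Differentiating $S_{W(t-s)}Z_s$ in $s$ gives $Z_t\le\int_0^{Wt}S_s|u_0-r|\,ds$.

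Take $t=(1-2\gamma)\sigma/W$. Then $\inner m{Z_t}=o(\sigma)$ by~\eqref{eq:late}. The interval $[\theta\sigma,t]$ has length proportional to $\sigma$, so it contains times $s$ with $\inner m{|P(u_s)-P(r)|}\to0$. The weight $w$ is bounded below on the range of the solution, so $\inner m{u_s}\to r$. The claim follows because the extreme values of $\inner m{u_s}$ over $\cW$ are monotone in $s$ (Appendix~\ref{app:setup}).
\end{proof}

\begin{remark}[KDE initializations]\label{rem:kde}
Step~2 uses only~\eqref{eq:late}. In the Gaussian example, take $m=\one_{x_1>b}/\eps$ and $\varphi(x)=\Pr(Y_1\le\sqrt{b_\gamma}\mid X=x)$, where $Y\sim p$ and $X$ is $Y$ plus the kernel noise. Given $X=x$, the variable $Y_1$ is Gaussian with mean $(1-h^2)x_1$ and variance at most $1$. Since $b_\gamma\to\infty$, \eqref{eq:late} holds. The resulting $\rho_0$ is the KDE of $q_0=\bigl(r+(1-r)\one_{y_1\le\sqrt{b_\gamma}}/\pi(\varphi)\bigr)p$, which is a probability measure for small $\eps$.
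\end{remark}

\begin{proposition}[Ratios that disappear]\label{prop:disappear}
Let $f$ be Osgood, $0<\theta'<\theta$, and $a>0$ with $a\ne1$. Suppose $\theta'\Phi(z)\ge z$ for all $z\ge0$ in the domain of $\Phi$. Then $\limsup R_f^+(\theta\sigma)\le a$ if $a>1$, and $\liminf R_f^-(\theta\sigma)\ge a$ if $a<1$.
\end{proposition}

\begin{proof}
Choose $\gamma\in(0,1)$ so that $\sigma'=(1+\gamma)\sigma$ satisfies $(\theta'+3\gamma)\sigma'\le\theta\sigma$. By Lemma~\ref{lem:norm}(ii), $\Lambda(\sigma')\to0$. All estimates below are uniform in $u_0$.

By Lemma~\ref{lem:bulk}, the envelope at time $\gamma\sigma'$ is supported in a set $B$ with $\pi(B)\to0$. Lemma~\ref{lem:descent} then gives $\norm{U_{2\gamma\sigma'}}_*\le2\sigma'N_\gamma$. By Theorem~\ref{thm:envelope}(ii) with $\kappa=1/\theta'$, and by~\eqref{eq:support},
\[
\norm{U_{(\theta'+2\gamma)\sigma'}}_*\le\norm{S_{\sigma'}U_{2\gamma\sigma'}}_*
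\le\bigl(\Lambda(\sigma')+\sqrt{\pi(B)}\bigr)\,2\sigma'N_\gamma=o(\sigma').
\]
Since the envelope decreases, $\gamma\sigma'z_{\theta\sigma}\le\theta'U_{(\theta'+2\gamma)\sigma'}$. Thus $\norm{z_{\theta\sigma}}_*\to0$. Finally, $\pm(\inner m{u_{\theta\sigma}}-a)\le\norm{z_{\theta\sigma}}_*$ for all $m\in\cW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
(a) Choose $\theta'\in(\theta,\theta_f)$ and $r_0>0$ with $G_{\theta'}(r_0)>0$. Let $r$ maximize $G_{\theta'}$ on the closed interval between $1$ and $r_0$. Then $r\ne1$. For $u$ between $1$ and $r$, the inequality $G_{\theta'}(u)\le G_{\theta'}(r)$ is the hypothesis of Proposition~\ref{prop:persist}. Since $R_f^-\le1\le R_f^+$, the lower limit in (a) is at least $|r-1|$.

(b) Let $I$ be $[0,1]$ or $[1,\infty)$, and let $r_*$ be the unique maximizer of $G_\theta$ on $I$. For small $\delta>0$, choose
\[
r_\delta\in\operatorname*{arg\,max}_{I\cap[\delta,\infty)}G_{\theta+\delta},\qquad
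a_\delta\in\operatorname*{arg\,max}_{I\setminus(1-\delta,1+\delta)}G_{\theta-\delta}.
\]
These exist and stay bounded, because $P(r)/r\to\infty$ as $r\to\infty$. Every limit point as $\delta\to0$ maximizes $G_\theta$ on $I$, so $r_\delta\to r_*$ and $a_\delta\to r_*$.

As in (a), Proposition~\ref{prop:persist} applies to $r_\delta$ with $\theta'=\theta+\delta$, unless $r_\delta=1$, when its conclusion is trivial. The inequality $G_{\theta-\delta}(a_\delta\pm z)\le G_{\theta-\delta}(a_\delta)$ says that $(\theta-\delta)\Phi(z)\ge z$. So Proposition~\ref{prop:disappear} applies to $a_\delta$, unless $a_\delta=0$, when its conclusion is again trivial. All limit points of the corresponding extreme ratio therefore lie between $r_\delta$ and $a_\delta$. Let $\delta\to0$.

If $\theta>\theta_f$, then $G_\theta(r)<0=G_\theta(1)$ for all $r\ne1$, so $r_\pm(\theta)=1$.
\end{proof}

\end{document}
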